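# THE COMPUTATIONAL PRICE OF ADAPTIVITY IN CLUSTER IDENTIFICATION THROUGH PAIRWISE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether the information collected by adaptive noisy pairwise queries can be extracted in polynomial time. We show that an adaptive sampling rule can evaluate any Boolean circuit on hidden cluster labels while revealing almost nothing about them. Assuming injective one-way functions, this gives an efficient rule for two clusters whose posterior error has the optimal exponent, including its constant, yet whose data no polynomial-time algorithm can cluster better than chance. The hardness survives $T^{1-\gamma}$ further queries, where $T$ is the budget and $\gamma>0$ is arbitrary. We then prove a nearly matching upper bound. Given any history, a polynomial-time algorithm with $\varepsilon T$ further queries identifies the partition with an error probability bounded by the posterior odds against it. The algorithm knows neither the response probabilities nor the number of clusters, and requires only that the budget per item be at least $\varepsilon$ times that number.

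## 1 INTRODUCTION

Crowdsourced clustering recovers a partition by asking annotators whether two items belong together. Answers are unreliable, so a learner benefits from choosing each question after seeing the previous answers. It must then solve two problems: collect data that determine the partition, and compute the partition from those data.

The first problem is increasingly well understood. Chen et al. (2023) give recovery guarantees with unknown error rates, and Teo et al. (2026) identify the instance-dependent complexity at fixed confidence. Following Russo (2020) and Li et al. (2024), Anonymous (2026) measures a sampling rule by the posterior mass it leaves on incorrect partitions, and determines the optimal decay exponent $\Gamma^*$. That work recommends a partition drawn from the exact posterior, and asks for scalable approximations that keep its guarantees.

We address the second problem. The posterior has the same form under every sampling rule, so one might hope for a single efficient procedure that finds the partition whenever the posterior is concentrated on it. The NP-hardness of correlation clustering (Bansal et al., 2004) does not exclude this. A sampling rule cannot choose its responses, and a prescribed hard response pattern is exponentially unlikely. For two clusters, the standard nonadaptive models can in fact be solved efficiently down to their statistical thresholds (Abbe et al., 2016; Hajek et al., 2016).

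Adaptivity changes the answer. A rule can wait for small misleading response patterns, amplify them, and connect them into a circuit. Our contributions are as follows.

- **Universality of adaptive pairwise queries.** An efficient rule evaluates any circuit on hidden labels, and its history is almost independent of the input. Consequently, an efficient rule with an intractable posterior exists if and only if one-way functions exist.
- **A computational lower bound at the statistical optimum.** Under injective one-way functions, some efficient rule attains the optimal posterior exponent while every efficient decoder has pairwise error tending to $1/2$. This remains true after $T^{1-\gamma}$ follow-up queries, or $T/\operatorname{polylog}T$ under subexponential hardness.
- **A nearly matching upper bound.** With $\varepsilon T$ follow-up queries, one polynomial-time decoder attains the posterior error on every history. It handles unknown noise and an unknown, growing number of clusters.

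## 2 PROBLEM SETTING

We use the model of Anonymous (2026). An unknown partition $c^*$ divides $[N]$ into $M$ clusters. At each round $t\le T$, a sampling rule selects a pair $I_t$ using the past. The response $Y_t$ is a fresh Bernoulli variable, with mean $p^*$ within a cluster and $q^*$ between clusters. Write $\theta^*=(c^*,p^*,q^*)$. Fix $\kappa\in(0,1/4)$, put $\beta=\log(1/\kappa)$, and assume
$$(p^*,q^*)\in\mathcal K:=[\tfrac12+\kappa,1-\kappa]\times[\kappa,\tfrac12-\kappa].$$
On $\mathcal K$, both $\beta_+=\log\frac pq$ and $\beta_-=\log\frac{1-q}{1-p}$ lie in $[4\kappa,\beta]$. Let $z_e(c)$ indicate that the pair $e$ lies within a cluster of $c$, and let $L_T(c,p,q)$ be the likelihood of the history.

**Posterior error and information benchmark.** The prior is uniform on all partitions. Independently, $(p,q)$ has the uniform prior $\nu$ on $(\frac12,1)\times(0,\frac12)$. With $\Pi_T$ the posterior, define
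$$1-\alpha_T=\Pi_T(c\ne c^*),\qquad R_T=\frac{\Pi_T(c\ne c^*)}{\Pi_T(c=c^*,\ (p,q)\in\mathcal K)}.$$
A posterior draw is wrong with conditional probability $1-\alpha_T$. If the noise is known, we take $\nu$ to be a point mass, and then $R_T=(1-\alpha_T)/\alpha_T$.

Let $d$ be the Bernoulli KL divergence, $d^*=d(p^*,q^*)$, and $\mu_e(\theta)$ the mean of pair $e$ under $\theta=(c,p,q)$. The benchmark of Anonymous (2026) is
$$\Gamma^*=\sup_{\lambda}\ \inf_{\theta:\,c\ne c^*}\ \sum_e\lambda_e\,d(\mu_e(\theta^*),\mu_e(\theta)),$$
where $\lambda$ ranges over distributions on pairs.

**Decoders.** A decoder receives the history, may make adaptive *follow-up queries* on any pairs, and outputs a partition. Its *pairwise error* is the fraction of all pairs on which the output disagrees with $c^*$. For two clusters we write $x_v\in\{\pm1\}$ for the label of item $v$.

A polynomial-time function $f$ is *one-way* if polynomial-size circuits invert $f(w)$, for uniform $w\in\{0,1\}^n$, only with negligible probability. It is *subexponentially hard* if this holds for circuits of size $2^{n^\delta}$, for some $\delta\in(0,1)$. The positive constants $C$ and $c_0$ depend only on fixed parameters and may change between lines.

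## 3 ALGORITHMS

**Computing with queries.** Algorithm 1 is a sampling rule for two clusters. It uses a reference item $o^+$. The *sign* of an item $v$ is $\sigma_v=x_vx_{o^+}$, with $+1$ read as true.

The rule receives an integer $n$ and a circuit of $g$ NOR gates in which every input feeds a gate. Set $G=gn$, let $h=2^J$ be the least power of two that is at least $Gn^3$, and put
$$\tau=\lceil2\beta/\kappa\rceil,\qquad V=\lceil2\kappa^{-14-8\tau}Gh^7\rceil.$$
The items are $o^+$, one *carrier* for each input, $n$ spare items, and $V$ quadruples. Let $S$ be their number and $\ell=Sn^3$. To *compare* two items is to query them $\ell$ times and take the majority. To *release* an item is to compare it with both references $o^+,o^-$ and never use it again.

> **Algorithm 1: Blind circuit evaluation**
>
> 1. Compare the spare items with $o^+$. Call the first different one $o^-$ and release the others.
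> 2. For each quadruple $(u_1,\dots,u_4)$, put $u_0=o^+$ and $(\omega_0,\dots,\omega_4)=(1,1,1,2,1)$. Query each pair $(u_i,u_j)$ exactly $\omega_i\omega_j$ times, for 14 queries in total. Then query each of $u_1,\dots,u_4$ exactly $\tau$ times with each reference. If the first 14 responses are 0 and the rest are 1, the quadruple is a *gadget* of level 0 with *terminals* $u_1,\dots,u_4$. Otherwise release its items.
> 3. For $j=0,\dots,J-1$, pair up the level-$j$ gadgets and compare corresponding terminals. A pair that agrees in all four places forms a level-$(j+1)$ gadget, with the terminals of its first member. Release all items of the other level-$j$ gadgets.
> 4. Retain $n$ level-$J$ gadgets for each gate and release the rest.
> 5. Process the gates in topological order. If a gate's inputs have carriers $v,v'$, compare $u_1$ with $v$ and $u_2$ with $v'$ in each of its gadgets. The gate's carrier is the terminal $u_3$ of the first gadget in which both comparisons agree.
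>
> Abort if a required item or gadget does not exist.

**Decoding with follow-up queries.** Fix $\varepsilon\in(0,1)$ and set
$$k=T/N,\quad \eta=\kappa\varepsilon/40,\quad A=4\beta/\kappa,\quad h_1=\lceil\eta k\rceil,\quad h_2=\lceil Ak\rceil,\quad \Delta=Ak/\eta.$$
The *query graph* has one edge for each of the $T$ past queries. An item is *light* if its degree is at most $\Delta$.

A *test at level $j$* queries a pair repeatedly and tracks the number of positive responses minus the number of negative ones. It accepts at $j$ and rejects at $-1$. By gambler's ruin,
$$\Pr(\text{accept}\mid\text{same cluster})\ge2\kappa,\qquad \Pr(\text{accept}\mid\text{different clusters})\le e^{-4\kappa j}.\tag{1}$$
For $\mu\in(0,1)$, define the score $W_\mu(c)=\sum_{t\le T}(Y_t-\mu)z_{I_t}(c)$. The constants $s$ and $N_0$ below depend only on $\kappa$ and $\varepsilon$.

> **Algorithm 2: Follow-up decoding**
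>
> If $N<N_0$, return the posterior mode. Otherwise proceed as follows, stopping with an arbitrary output rather than exceeding $\varepsilon T$ queries.
>
> 1. **Grow.** While an unassigned item exists, make it the *pivot* of a new *fragment*. While an unexamined edge of the query graph joins this fragment to an unassigned item $v$, *examine* the edge: with probability $\eta$, test $v$ against the pivot, and add $v$ on acceptance. Use level $h_1$ if $v$ is light and $h_2$ otherwise.
> 2. **Merge.** Repeat $\lceil\eta T\rceil$ times, unless one fragment remains. With probability $1/2$, choose a uniform pair of fragments. Otherwise sort the pairs by decreasing fraction of positive past responses between them (zero if there are no responses), and choose rank $i$ with probability proportional to $1/i$. Test the two pivots at level $h_2$. On acceptance, merge the fragments and keep one pivot.
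> 3. **Repair, if $k\ge\log^2N$.** List the partitions reachable by at most $s$ merges followed by moving at most $s$ items to existing or new clusters. Return the one with the largest posterior weight.
> 4. **Repair, if $k<\log^2N$.** Let $F_\mu$ be the union of all connected sets of at most $s$ light items whose reassignment can increase $W_\mu$. Remove the items of every $F_\mu$ of size at most $N/\log^{10}N$. Reinsert them one at a time, checking each against one member of every current cluster by a majority of $\lceil\log^3N\rceil$ queries. Open a new cluster if none matches, and return the result.

Both algorithms run in polynomial time. In Step 3 of Algorithm 2, an unnormalized posterior weight is a product of two integrals of polynomials. In Step 4, each score change is $a-\mu b$ for integers $|a|,|b|\le s\Delta$. Hence there are only $O(\log^4N)$ distinct sets $F_\mu$, and they can be listed.

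## 4 THEORETICAL GUARANTEES

We first state what Algorithm 1 computes, then give the lower and upper bounds on decoding.

**Theorem 1 (Universality).** *Suppose the input carriers have arbitrary signs $w$, and the spare items and quadruples have independent uniform signs. Except with probability $Cge^{-c_0n}$, Algorithm 1 gives every gate a carrier whose sign is the value of that gate on $w$. Its history is within total variation $Cge^{-c_0n}$ of an efficiently samplable distribution that does not depend on $w$.*

**Theorem 2 (Decoding lower bound).** *Assume injective one-way functions exist. Fix $\gamma\in(0,1)$ and $(p^*,q^*)$ in the interior of $\mathcal K$. There are sizes $N\to\infty$, budgets $T\le N^2$, and a polynomial-time sampling rule with the following properties when $x$ is uniform on $\{\pm1\}^N$.*

*(a) With probability tending to one, $R_T=o(1)$ and*
$$-\log(1-\alpha_T)=(2+o(1))\,d^*\,\frac TN\ \ge\ (1-o(1))\,T\,\Gamma^*.$$
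*No sampling rule achieves a constant larger than 2 at these sizes and budgets.*

*(b) For every polynomial-time decoder with at most $T^{1-\gamma}$ follow-up queries, even noiseless ones, the pairwise error converges to $1/2$ in probability.*

*If the injective function is subexponentially hard, $T^{1-\gamma}$ can be replaced by $T/(\log T)^C$.*

Thus the posterior concentrates as fast as possible, while every efficient substitute for the posterior draw is no better than guessing. A cryptographic assumption cannot be avoided.

**Corollary 1 (Characterization).** *Let $(p^*,q^*)$ be known and rational, and let $x$ be drawn from the uniform prior on $\{\pm1\}^N$. One-way functions exist if and only if there is an efficient sampling rule, with $N$ and $T$ polynomial in a parameter $n$, such that every efficient sampler has expected total variation distance at least $1/2$ from the posterior for all large $n$.*

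**Theorem 3 (Decoding upper bound).** *Fix $\kappa$ and $\varepsilon$. For every history of $T$ queries, every $(p^*,q^*)\in\mathcal K$, and every partition $c^*$ with $T\ge\varepsilon NM$, Algorithm 2 makes at most $\varepsilon T$ follow-up queries and satisfies*
$$\Pr_{\theta^*}(\widehat c\ne c^*\mid\text{history})\le R_T.$$
*With known noise, this probability is also at most $2(1-\alpha_T)$.*

The bound holds on each history, so it transfers both almost-sure posterior exponents and expected error bounds, whatever rule collected the data.

The condition $T\ge\varepsilon NM$ is mild, since order $NM$ queries are needed in the worst case even without noise (Davidson et al., 2014). For $N\ge16$ and $R_T<1$, Lemma 2 makes it automatic when $M\le\log N/(4\beta\varepsilon)$ or $M\ge8\beta\varepsilon N/\log N$. For small $\varepsilon$, the second range contains a typical partition drawn from the uniform prior.

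## 5 PROOF SKETCH OF THE TWO BOUNDS

*First, misleading responses implement a gate.* The 14 negative responses in Algorithm 1 cannot all be correct for two clusters. They are best explained by signs satisfying
$$1+\sigma_{u_1}+\sigma_{u_2}+2\sigma_{u_3}+\sigma_{u_4}=0.$$
This equation has four equally likely solutions, and in each $u_3$ is the NOR of $u_1$ and $u_2$.

*Second, comparisons amplify the gate.* Keeping two gadgets only when they agree squares the posterior weight of each state. Exponential reliability therefore has polynomial cost. Comparing a uniform gadget input with a carrier reveals only a fair coin.

*Third, the circuit hides a bit.* We divide the items into modules and split each module into its two clusters. The orientation of the split is masked by a bit that the revealed circuit output determines but that is hard to predict. Almost all queries go to cycles within clusters, which makes the posterior exponent optimal.

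For the upper bound, a concentrated posterior forces the query graph to be well connected inside the true clusters. Sampling its edges therefore leaves only $O(N/\log N)$ missing merges. The old responses locate these merges and the few misplaced items. Complete proofs are in the appendix.

## 6 COMPARISON TO RELATED WORKS

Anonymous (2026) and Teo et al. (2026) characterize statistical limits for fixed $N$. Our results concern computation as $N$ grows. For nonadaptive pairwise data, Abbe et al. (2014) and Chen et al. (2016) give recovery conditions. Guruswami et al. (2023) efficiently denoise almost all edges of any graph with sufficiently large polylogarithmic average degree, and Li (2026) samples the posterior of dense $\mathbb Z_2$ synchronization. These results fix the graph before the noise is drawn.

Hardness from interaction is known for adaptive data analysis (Hardt & Ullman, 2014) and for Bayesian agents in networks (Hązła et al., 2021). Ashtiani et al. (2016) show that same-cluster queries can remove the worst-case hardness of a clustering objective. To our knowledge, Theorem 2 is the first hardness result for typical data from the two-cluster model in which adaptivity is the source of the hardness.

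Several ingredients are borrowed. Encoding gates in Ising ground states is standard (Biamonte, 2008). Preparing random gate instances in advance follows Beaver (1991) and Gottesman & Chuang (1999). The amplification step resembles the distillation procedures of Maurer (1993) and Bravyi & Kitaev (2005). Algorithm 2 uses sequential pairwise tests as in Chen et al. (2023), the sampling argument of Karger et al. (1995), and local repair in the spirit of Abbe et al. (2016).

## 7 CONCLUSIONS AND FUTURE WORK

Under a standard cryptographic assumption, an optimal posterior exponent does not ensure that the partition can be computed. An arbitrarily small constant fraction of additional queries removes this obstruction, and a polynomially small fraction does not.

Our hard rule is built for the purpose, and we do not claim that the particular algorithm of Anonymous (2026) produces hard histories. Theorem 3 matches the error of a posterior draw but does not sample from a diffuse posterior, and the degree of its running time depends on $\varepsilon$ and $\kappa$. It remains open to remove the condition $T\ge\varepsilon NM$ and to close the gap between $T/\operatorname{polylog}T$ and $\varepsilon T$.

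## REFERENCES

E. Abbe, A. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements. arXiv:1404.4749, 2014.

E. Abbe, A. Bandeira, and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

Anonymous. Optimal posterior sampling for fixed-budget cluster identification through pairwise observations. Submitted to ICLR 2027, 2026.

H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. *NeurIPS*, 2016.

N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 2004.

D. Beaver. Efficient multiparty protocols using circuit randomization. *CRYPTO*, 1991.

J. Biamonte. Nonperturbative $k$-body to two-body commuting conversion Hamiltonians and embedding problem instances into Ising spins. *Phys. Rev. A*, 2008.

S. Bravyi and A. Kitaev. Universal quantum computation with ideal Clifford gates and noisy ancillas. *Phys. Rev. A*, 2005.

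Y. Chen, R. Korlakai Vinayak, and B. Hassibi. Crowdsourced clustering via active querying. *HCOMP*, 2023.

Y. Chen, C. Suh, and A. Goldsmith. Information recovery from pairwise measurements. *IEEE Trans. Inf. Theory*, 2016.

S. Davidson, S. Khanna, T. Milo, and S. Roy. Top-$k$ and clustering with noisy comparisons. *ACM Trans. Database Syst.*, 2014.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

D. Gottesman and I. Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. *Nature*, 1999.

V. Guruswami, J.-T. Hsieh, P. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. *FOCS*, 2023.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

J. Hązła, A. Jadbabaie, E. Mossel, and M. A. Rahimian. Bayesian decision making in groups is hard. *Operations Research*, 2021.

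B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inf. Theory*, 2016.

R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.

Zhangsong Li. Sampling in the replica symmetric regime: From $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199, 2026.

Zhaoqi Li, K. Jamieson, and L. Jain. Optimal exploration is no harder than Thompson sampling. *AISTATS*, 2024.

U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.

D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 2020.

R. Teo, P. N. Karthik, R. Korlakai Vinayak, and V. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.

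## A PROOF OF THE DECODING LOWER BOUND

### A.1 The gadget (Lemma 1)

A *state* is a partition of $\{o^+,o^-,u_1,\dots,u_4\}$ that separates the two references. Let $\phi$ be the probability, under a state and parameters $(p,q)\in\mathcal K$, of the response pattern accepted in Step 2 of Algorithm 1.

**Lemma 1 (Valid states).** *Exactly four states maximize $\phi$, and they do not depend on $(p,q)$. In these valid states every terminal is with a reference, $(\sigma_{u_1},\sigma_{u_2})$ takes each value once, and $\sigma_{u_3}$ is their NOR. Every other state has $\phi\le e^{-4\kappa}\max\phi$.*

*Proof.* Let $a$ count the terminals placed with a reference, and let $b$ be the sum of $\omega_i\omega_j$ over pairs $i<j$ with $u_i,u_j$ together. Up to a constant, $\log\phi=\tau\beta_+a-\beta_-b$.

If $a=4$, then $b=5+\Sigma^2/4$, where $\Sigma=1+\sigma_{u_1}+\sigma_{u_2}+2\sigma_{u_3}+\sigma_{u_4}$ is even. The solutions of $\Sigma=0$ are
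$$(+,+,-,-),\quad(+,-,-,+),\quad(-,+,-,+),\quad(-,-,+,-).$$
Any other state with $a=4$ loses at least $\beta_-\ge4\kappa$ in $\log\phi$. A state with $a\le3$ loses at least $\tau\beta_+-5\beta_-\ge3\beta\ge4\kappa$. □

### A.2 Proof of Theorem 1

**Step 1: ideal comparisons.** Consider an ideal run in which the rule is told the true relation after each comparison and acts on it. There are $O(S)$ comparisons, so the real and ideal runs agree except with probability $O(Se^{-2\kappa^2\ell})$. Given the true relation, the responses of a comparison carry no further information and can be simulated. We analyze the ideal run.

**Step 2: preparation.** A reference $o^-$ exists except with probability $2^{-n}$. The likelihood of the preparation history factorizes over the unreleased gadgets and the set of released items. In a level-$j$ gadget, the comparisons force all $2^j$ quadruples to have the same state. Given the history, the states of the level-$j$ gadgets are therefore independent, with a common law $\pi_j\propto\phi^{2^j}$ on the 16 sign vectors.

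Each quadruple is accepted independently with probability at least $\kappa^{14+8\tau}$. Each pair of gadgets survives independently with probability $\sum_\sigma\pi_j(\sigma)^2\ge1/16$. By Chernoff bounds, except with probability $(J+1)e^{-c_0G}$, level $j$ has at least $Gh^7/128^j$ gadgets for every $j\le J$. Level $J$ thus has at least $G$.

By Lemma 1, $\pi_J$ is within total variation $3e^{-4\kappa h}$ of the uniform law on valid states. At a cost of $3Ge^{-4\kappa h}$, we may assume that the retained gadgets have independent uniform valid states.

**Step 3: evaluation.** When a gadget is used, $(\sigma_{u_1},\sigma_{u_2})$ is uniform and independent of the history and of all existing carriers. Its two comparison results are therefore fresh fair bits. If both agree, $u_3$ has the value of the gate. Some gate lacks such a gadget with probability at most $g(3/4)^n$.

The errors above sum to at most $Cge^{-c_0n}$. To sample the history without $w$, run Steps 1–4 on freshly drawn signs, since those steps never query an input. Then use fair bits for the relations in Step 5. □

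### A.3 Proof of Theorem 2

**Step 1: the sampling rule.** Let $f$ be injective and one-way. For $w,w'\in\{0,1\}^n$, put
$$y=(f(w),w'),\qquad b=(-1)^{\langle w,w'\rangle}.$$
The Goldreich–Levin theorem (1989) turns a predictor of $b$ from $y$ with constant advantage into an inverter of $f$ with non-negligible success probability and polynomial overhead. Take a polynomial-size NOR circuit with outputs $y$, $b$ and $-b$, and let $G,h,S,\ell$ be its parameters in Algorithm 1. Let $n\le m\le2^{\sqrt n}$, to be chosen in Step 6.

A *base* has $n$ items. Compare them with the first, $O^+$, to find a different item $O^-$ and an equal item $O'$. Compare the base items other than $O^\pm$ with $O^-$ as well.

There are also $m$ *modules*, each with a *core* of $S$ items and a *block* of $B=S\ell$ items. In each module the rule does the following.

1. Run Algorithm 1 on the core, and compare the carriers of $y$ with $o^+$.
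2. Compare the carriers of $b$ and $-b$ with both $O^+$ and $O^-$.
3. Sort the block into two groups, using a majority of $n$ queries between each item and $o^+$.
4. Arrange each group, together with its reference $o^+$ or $o^-$, in a cycle. Query each cycle edge $n^2$ times.

Here $N=n+m(S+B)$, and these steps use at most $Nn^2+O(Nn)$ queries. Set $T=Nn^2+CNn$ so that at least $2Nn$ queries remain. Divide them evenly between the *calibration pairs* $(O^+,O')$ and $(O^+,O^-)$. After an abort, the rule queries arbitrarily. For large $n$,
$$T/N=(1+o(1))n^2,\qquad T\le mn^{C_1},\qquad \log T\le\sqrt n,\tag{2}$$
where $C_1$ does not depend on $m$.

A *batch* is the set of queries in one comparison, one sorting majority, one cycle edge, or one calibration pair. Every batch has at least $n$ queries. Hoeffding's inequality, (2), and the proof of Theorem 1 show that the following event $\mathcal E$ has probability $1-o(1)$:

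- no step aborts, and each group has at least two items;
- all retained gadgets are in valid states;
- every batch has empirical mean within $n^{-1/8}$ of its true mean.

**Step 2: alternatives with nearby parameters.** Work on $\mathcal E$. Let $U$ be the set of $(p,q)$ within $n^{-1/20}$ of $(p^*,q^*)$ in each coordinate. For large $n$ we have $U\subset\mathcal K$. Fix $(p,q)\in U$; the estimates below are uniform over $U$.

Every batch favors its true relation. Contradicting a comparison multiplies the likelihood by at most $e^{-c_0\ell}$. Cutting a cycle edge multiplies it by at most $e^{-D}$, where $D=(d^*-o(1))n^2$.

Every partition is represented by a labeling $a:[N]\to[N]$ with $a(O^+)=1$ and $a(O^-)\in\{1,2\}$. We sum the likelihood ratios of these labelings against the truth. Given $a(O^-)$, the sum factorizes over the base and the modules. First let $a(O^-)=2$, and consider the labelings of one core.

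- *Some comparison is contradicted.* There are at most $N^S$ such labelings, and the core has only $O(S)$ queries outside comparisons. Their total ratio is at most $N^Se^{CS-c_0\ell}$.
- *All comparisons are respected, but a retained gadget is invalid.* The labeling is determined by the labels of $o^\pm$ and of the $4G$ retained terminals. Indeed, each released item equals a reference, each input equals a terminal, and each item of a retained gadget equals a terminal. Queries on released items contribute ratio one. By Lemma 1, the total ratio is at most $N^{4G+2}e^{-4\kappa h}$.
- *All comparisons are respected and all retained gadgets are valid.* Every core item is then with $o^+$ or $o^-$, and the carriers describe a correct evaluation with output $y$. Injectivity determines the input. The comparisons and validity then determine every sign in the core. Finally, the comparisons with $O^\pm$ determine the labels of the two sides. Hence this labeling is the true one.

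The incorrect core labelings therefore have total ratio at most $e^{-n^3}$ for large $n$. The same holds for the base.

Given the core labels, a nonconstant labeling of a cycle cuts $j\ge2$ edges, and there are at most $N^{2j}$ such labelings. The sorting queries contribute ratio at most one. The sum over labelings of the block is thus at most $(1+2N^4e^{-2D})^2$.

If $a(O^-)=1$, a comparison is contradicted in the base and in every core, and the total ratio is at most $e^{-n^3}$. Multiplying the bounds and subtracting the true labeling gives
$$\sum_{c\ne c^*}\frac{L_T(c,p,q)}{L_T(c^*,p,q)}\le e^{-(2-o(1))d^*n^2}.\tag{3}$$

**Step 3: distant parameters.** If $(p,q)\notin U$, then under every partition some calibration mean is at least $n^{-1/20}$ from its true value. For a batch with empirical mean $\widehat\mu$, the log-likelihood ratio per query of a mean $\mu$ against the true mean $\mu^*$ is
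$$d(\widehat\mu,\mu^*)-d(\widehat\mu,\mu)\le Cn^{-1/4}-2(\widehat\mu-\mu)^2.$$
On $\mathcal E$, calibration therefore contributes a ratio of at most $e^{-Nn^{9/10}/2}$ against $\theta^*$.

For the history before calibration, each likelihood ratio against $\theta^*$ has mean one. By Markov's inequality, its sum over partitions, integrated against $\nu$, is at most $N^{N+1}$ with probability at least $1-1/N$. Hence
$$\sum_c\int_{U^c}L_T(c,p,q)\,d\nu\le e^{-N}L_T(\theta^*).\tag{4}$$
Changing $p$ and $q$ by at most $1/T$ from their true values changes any likelihood by a bounded factor. Thus, for every $c$,
$$\int_UL_T(c,p,q)\,d\nu\ge c_0T^{-2}L_T(c,p^*,q^*).\tag{5}$$
Since $N\ge n^3$, equations (3)–(5) bound the posterior mass outside $\{c^*\}\times U$ by $e^{-(2-o(1))d^*n^2}$. The same bound follows for $1-\alpha_T$ and $R_T$.

**Step 4: statistical optimality.** With probability $1-o(1)$ there is no singleton cluster. Let $c_v$ be the partition that splits off item $v$. Any allocation gives some item total weight at most $2/N$, so the alternatives $(c_v,p^*,q^*)$ show that $\Gamma^*\le2d^*/N$.

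Now take any sampling rule. The quantity $\log[L_T(\theta^*)/L_T(c_v,p^*,q^*)]$ is a partial sum of an i.i.d. bounded sequence with mean $d^*$, with one term for each within-cluster query at $v$. By the maximal Hoeffding inequality, with probability $1-Ne^{-c_0n}$, every such sum of at most $2T/N$ terms is at most $2d^*T/N+n^{3/2}$. Some item has at most $2T/N$ queries.

Markov's inequality also gives $\int L_T(c^*,p,q)\,d\nu\le NL_T(\theta^*)$ with probability at least $1-1/N$. Applying (5) to $c_v$ yields $1-\alpha_T\ge e^{-(2+o(1))d^*T/N}$. This proves (a).

**Step 5: hardness.** Suppose a polynomial-time decoder with at most $m/n$ follow-up queries has expected pairwise error at most $1/2-\xi$ for a constant $\xi>0$ and infinitely many $n$. All but an $o(1)$ fraction of pairs consist of block items in different modules. Choose such an ordered pair $(u,v)$ uniformly, and let $i$ be the module of $u$.

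Given a challenge $y$, generate the base and all other modules honestly. Simulate module $i$ as follows. Use Theorem 1 for the run of Algorithm 1, use $y$ for the output comparisons, and draw the block signs uniformly. The comparisons with $O^\pm$ depend only on
$$\zeta=b\,x_{o^+}x_{O^+}.$$
The orientation $x_{o^+}x_{O^+}$ is uniform and independent of the module's signs and of the other modules. We may therefore draw $\zeta$ as a fair sign. Jointly with the hidden $b$, this simulation is within total variation $o(1)$ of the real experiment.

Run the decoder, and give up if a follow-up query touches module $i$. All other queries can be answered. In the real experiment $i$ is independent of the decoder's run, so we give up with probability at most $2/n+o(1)$. Finally,
$$x_ux_v=(x_ux_{o^+})\cdot\zeta\cdot b\cdot(x_{O^+}x_v),$$
and we know every factor on the right except $b$. The decoder's verdict on $(u,v)$ thus predicts $b$ with probability at least $1/2+\xi-o(1)$, in time polynomial in $N$.

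**Step 6: the choice of $m$.** Take $m=n^{\lceil(C_1+1)/\gamma\rceil}$. Then $N$ is polynomial in $n$, so Step 5 contradicts one-wayness, and $m/n\ge T^{1-\gamma}$ by (2). Under subexponential hardness take $m=\lfloor2^{n^{\delta/2}}\rfloor$. The contradiction persists, and $m/n\ge T/(\log T)^C$.

The expected pairwise error is therefore at least $1/2-o(1)$. Every partition $c$ satisfies $\sum_{u<v}x_ux_vz_{uv}(c)\ge-N/2$, while $\sum_{u<v}x_ux_v=o(N^2)$ with high probability. So the pairwise error is also at most $1/2+o(1)$ with high probability. It follows that it converges to $1/2$ in probability. □

### A.4 Proof of Corollary 1

Given a one-way function $f$, apply Algorithm 1 to its circuit and compare the output carriers with $o^+$. With probability $1-o(1)$, the true input signs form a preimage of the revealed output. The same holds for a posterior draw, which has the same joint law with the history as the truth. By Theorem 1, the history can be simulated from $f(w)$. A sampler at expected distance below $1/2$ would therefore invert $f$ with probability at least $1/2-o(1)$.

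Conversely, suppose one-way functions do not exist. Impagliazzo & Luby (1989) show that one can then efficiently sample a uniform preimage of the value of any polynomial-time function at a random input, within any fixed total variation error, for infinitely many $n$. Apply this to the function that maps the labels and the random bits of the experiment to the history. Rational response probabilities can be generated from polynomially many bits with negligible error. The labels in the sampled preimage are an approximate posterior draw. □

## B PROOF OF THE DECODING UPPER BOUND

Fix the history and $\theta^*$. We may assume $R_T<1$. Then $c^*$ is the unique posterior mode, which settles the case $N<N_0$. Put
$$\Lambda=\log(N/R_T)>\log N.$$
Let $\operatorname{dist}(c)$ count the past queries on which $c$ and $c^*$ give different relations.

### B.1 Consequences of posterior concentration (Lemma 2)

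**Lemma 2 (Structure of the history).** *For $N\ge16$:*

*(i) for some $\mu\in(0,1)$, the partition $c^*$ uniquely maximizes $W_\mu$;*

*(ii) $T\ge N\Lambda/(4\beta)$ and $T\ge M^2\Lambda/(8\beta)$;*

*(iii) a refinement $c$ of $c^*$ with $M+X$ parts, where $X\ge\sqrt N$, has $\operatorname{dist}(c)\ge X\Lambda/(8\beta)$.*

*Proof.* Let $\Omega(p,q)=\sum_{c\ne c^*}L_T(c,p,q)/L_T(c^*,p,q)$. Its average under the posterior conditioned on $\{c^*\}\times\mathcal K$ is at most $R_T$. So some $(p,q)\in\mathcal K$ has $\Omega\le R_T<1$. At these parameters, the log likelihood is an increasing affine function of $W_\mu$ with $\mu=\beta_-/(\beta_++\beta_-)$. This gives (i). Each query changes the log likelihood by at most $\beta$, so
$$\sum_{c\ne c^*}e^{-\beta\operatorname{dist}(c)}\le R_T.\tag{6}$$

For each item, choose an alternative that moves only that item. An alternative is chosen at most twice, so (6) and Jensen's inequality give $Ne^{-2\beta T/N}\le2R_T$. This proves the first bound in (ii), and also the second if $M\le\sqrt N$. If $M>\sqrt N$, apply Jensen's inequality to the $\binom M2\ge M^2/4$ merges, whose distances sum to at most $T$. This gives $\beta T\ge(M^2/4)\log(N/(4R_T))\ge M^2\Lambda/8$.

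For (iii), at least $X$ parts of $c$ are proper subsets of true clusters. Split each such part off from its cluster in $c^*$. The distances of these alternatives sum to $2\operatorname{dist}(c)$, and each alternative occurs at most twice. Jensen's inequality gives $2\beta\operatorname{dist}(c)\ge X\log(X/(2R_T))\ge X\Lambda/4$. □

### B.2 Proof of Theorem 3

We analyze Algorithm 2 without its query cap and exclude a bounded number of events, each of probability at most $Ce^{-\Lambda}$. We choose $s$ large and then $N_0$ large. All $o(\cdot)$ terms are uniform as $N\to\infty$. Lemma 2 and the hypothesis give
$$k\ge\frac{\Lambda}{4\beta},\qquad M\le\frac k\varepsilon,\qquad M^2\le\frac{8\beta T}{\Lambda},\qquad T\ge c_0M\sqrt N\,\Lambda.\tag{7}$$

**Step 1: misplaced items.** There are at most $2T$ tests. By (1), some level-$h_2$ test accepts falsely with probability at most $2Nke^{-16\beta k}\le2e^{-\Lambda}$. Exclude this event.

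Let $Z$ be the set of items placed during growth with a pivot from another cluster. All these items are light. A light item is tested at most $\Delta$ times during growth. Generate in advance, independently for each light item, the responses for its successive tests against incorrect pivots. Then $Z$ is contained in a random set that includes each light item independently with probability at most
$$\xi:=\Delta e^{-4\kappa h_1}\le e^{-3\kappa\eta k}\le e^{-b\Lambda},\qquad b:=3\kappa\eta/(4\beta).$$
Put $K=1/(\kappa\eta)$. Each of the following statements fails with probability at most $Ce^{-\Lambda}$.

- If $k\ge K\Lambda$, then $Z=\emptyset$, since $N\xi\le e^{-2\Lambda}$.
- If $k\ge\log^2N$, then $|Z|\le s$, since $(N\xi)^s\le e^{-2\kappa\eta ks}$.
- If $k<\log^2N$, every component of $Z$ in the query graph has at most $s$ items, and $|Z|\le z:=\lceil N^{1-b/2}\rceil$. The two failure probabilities are at most $N\Delta^{2s}\xi^s$ and $(eN\xi/z)^z$. Here $\Delta$ and $\Lambda$ are both $O(\log^2N)$.

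In all cases, $|Z|\Delta\le C(N+\Lambda)$.

**Step 2: few merges are missing.** Call an examination *true* if its unassigned item belongs to the pivot's cluster. Each true examination assigns that item with conditional probability at least $2\kappa\eta$, and at most $N$ can succeed. By a Chernoff bound, there are at most $C(N+\Lambda)$ true examinations, except with probability $e^{-\Lambda}$.

After growth, form a refinement $c'$ of $c^*$ by making every item of $Z$ a singleton. Consider a within-cluster edge that avoids $Z$ and is cut by $c'$. When the earlier of its two fragments was completed, its other endpoint was unassigned. The edge had therefore received a true examination. At most $|Z|\Delta$ edges meet $Z$, so $\operatorname{dist}(c')\le C(N+\Lambda)$.

By Lemma 2(iii), $c'$ has at most $M+X$ parts, where $X=CN/\log N$. Let $M'\ge M-|Z|$ count the true clusters that contain a pivot. Define the *excess* as the number of fragments minus $M'$. It is at most $X$ after growth, and each merge reduces it by one.

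**Step 3: progress in one merging trial.** Suppose the excess is $j\ge1$. By convexity, at least $j(M'+j)/(2M')$ pairs of pivots lie within a cluster. The uniform choice and (1) therefore give a success probability of at least
$$\frac{\kappa j}{M(M+j)}.\tag{8}$$

Suppose also that $Z=\emptyset$. Call a pair of fragments *attractive* if its fraction of positive responses exceeds the value $\mu$ in Lemma 2(i). Two complete clusters are not attractive, since merging them would increase $W_\mu$. At most $2j$ fragments are incomplete, so there are at most $2j(M+j)$ attractive pairs.

The fragments of each true cluster are connected by attractive pairs. Otherwise some split of that cluster would not decrease $W_\mu$. Hence at least $j$ attractive pairs lie within clusters. Attractive pairs occupy the first ranks, and the harmonic normalizer is at most $3\log N$. The success probability is thus also at least
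$$\frac{\kappa}{6(M+j)\log N}.\tag{9}$$

**Step 4: completion of merging.** Consider independent geometric variables with success probabilities $\rho_j\ge\rho$. Their moment generating functions at $\rho/2$ are at most $e^{\rho/\rho_j}$. If $\sum_j1/\rho_j\le\eta T/4$, their sum therefore exceeds $\eta T$ with probability at most $e^{-\rho\eta T/4}$. Such a sum dominates the number of trials needed to reduce the excess.

*Case $k\ge K\Lambda$.* Here $Z=\emptyset$. Use (9) for $j\le M/\log N$ and (8) for larger $j$. By (7),
$$\sum_{j\le X}1/\rho_j\le C(MX+M^2\log\log N)=o(T).$$
Also $\rho\ge c_0/(M\log N)$, so $\rho T\ge c_0\Lambda\sqrt N/\log N$. The excess reaches zero except with probability $e^{-\Lambda}$.

*Case $k<K\Lambda$.* Now (7) gives $M\le C\sqrt N$, and hence $M^2\le Ck\sqrt N$. Using (8),
$$\sum_{j\le X}1/\rho_j\le C(MX+M^2\log N)=o(T).$$
For $j>s$ we may take $\rho=\frac\kappa2\min\{s/M^2,1/M\}$. Then $\rho T\ge c_0\Lambda\min\{s,\sqrt N\}$, with $c_0$ independent of $s$. For large $s$, the excess falls to at most $s$ except with probability $e^{-\Lambda}$.

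If moreover $k<\log^2N$, then $M\le C\log^2N$. Taking $\rho=\kappa/(2M^2)$ for all $j\ge1$ gives $\rho T\ge c_0\Lambda N/\log^4N$, so the excess reaches zero except with probability $e^{-\Lambda}$.

**Step 5: repair.** If $k\ge\log^2N$, both the excess and $|Z|$ are at most $s$. The list then contains $c^*$, and the algorithm returns it because it is the unique posterior mode.

Suppose $k<\log^2N$. The excess is zero. Label each fragment by the true cluster of its pivot, so that the current labeling differs from the truth exactly on $Z$. Take $\mu$ from Lemma 2(i).

Let $Q$ be a component of $Z$. All its outside neighbors are labeled correctly. Correcting $Q$ therefore changes the score by $W_\mu(c^*)-W_\mu(c_Q)$, where $c_Q$ carries the current errors on $Q$ only. This change is positive, because $c_Q$ places an item with a pivot from another cluster and so differs from $c^*$. Hence $Z\subset F_\mu$.

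Conversely, an improving reassignment on a set that neither meets nor neighbors $Z$ would also improve $c^*$. Every item of $F_\mu$ is thus joined to $Z$ by a path of at most $s$ edges through light items, and
$$|F_\mu|\le|Z|(\Delta+1)^s\le N/\log^{10}N.$$
All misplaced items are therefore removed, and the remaining partition is the restriction of $c^*$.

At most $CN/\log^6N$ items are removed in total. Some reinsertion majority is wrong with probability at most $N^2e^{-2\kappa^2\log^3N}\le e^{-\Lambda}$. Otherwise the output is $c^*$, and reinsertion uses $O(NM/\log^3N)=o(T)$ queries.

**Step 6: the budget.** Except with probability $e^{-\eta T/3}$, growth starts at most $2\eta T$ tests. At most $2\eta N/A$ items are not light, and at most $X$ merges occur.

During growth and merging, track the number of correct responses minus the number of incorrect ones. A rejected test contributes at most one to this count. An accepted or unfinished test contributes at most its level. The count therefore never exceeds
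$$2\eta T+\lceil\eta T\rceil+Nh_1+(2\eta N/A+X+1)h_2\le8\eta T.$$
Each response has conditional mean contribution at least $2\kappa$. By Azuma's inequality, the probability of reaching $T'=\lceil16\eta T/\kappa\rceil$ queries with the count below $\kappa T'$ is at most $e^{-\kappa^2T'/2}$. Outside this event, growth and merging use fewer than $T'\le\varepsilon T/2$ queries. By (7), both exceptional probabilities in this step are at most $e^{-\Lambda}$. Together with Step 5, this shows that the cap is not reached.

The total failure probability is at most $Ce^{-\Lambda}=CR_T/N\le R_T$ for $N\ge N_0$. With known noise, $\min\{1,R_T\}\le2(1-\alpha_T)$, which gives the last assertion. □
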